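# Quadratic Communication Lower Bounds for Total Functions via Local Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean matrix with approximate factorization norm $\gamma$ has a randomized communication protocol of cost $O(\gamma^2)$. This bound is attained by promise problems, but the hardest known total functions need only about $\gamma$ bits. We show that the exponent $2$ is optimal for total functions as well. We treat an inner product as a local expert, accurate on its own domain and unreliable elsewhere. Using one-vs.-one constraints, we design a certificate which shows that an input lies in this domain while concealing its class from every short protocol. The resulting total functions need $\gamma^{2-o(1)}$ bits, which is nearly their whole input length. It follows that the known upper bound in terms of discrepancy also has the optimal exponent, and that approximate rank $r$ is compatible with communication $r^{1/2-o(1)}$. The previous best exponent for approximate rank was $1/3$.

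## I. Introduction

In learning theory and communication complexity, a Boolean matrix is often studied through a real matrix that approximates it and has a simple factorization. Simplicity may mean that the vectors in the factorization are short, as measured by the approximate $\gamma_2$ norm $\gamma$. It may also mean that they have few coordinates, as measured by the approximate rank $r$. Short vectors give a linear classifier with margin $\Omega(1/\gamma)$, and they let two parties evaluate any entry with $O(\gamma^2)$ bits [2], [3].

For functions defined under a promise, the gap-Hamming problem shows that this protocol is optimal [4]. For total functions, the best example we know of is the sink function of Chattopadhyay, Mande and Sherif [5], whose complexity is linear in $\gamma$. Gál and Syed [6] record the same square-root gap for their upper bound in terms of discrepancy. For approximate rank, the sink function needs $\Omega(r^{1/4})$ bits. Chattopadhyay, Garg and Sherif [7] asked how far this can be improved, and Göös, Newman, Riazanov and Sokolov [8] reached $\Omega(r^{1/3})$. These gaps lead to one question:

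*Can a total function with approximate factorization norm $\gamma$ require close to $\gamma^2$ bits of randomized communication, even when its inputs are barely longer than that?*

We answer it affirmatively, borrowing terminology from the classification model of Ahn, Özgür and Pilanci [1]. There, a local expert is correct on the classes it knows and arbitrary on the others. The decoder trusts an expert only where it is an authority, and a unique class survives exactly when every pair of classes is covered by some expert. This model is already close to our problem: the sink function asks whether some class wins all of its one-vs.-one comparisons.

Our local expert is the scaled inner product that solves gap-Hamming. To make it harmless outside its domain, we multiply it by an *authority function*, which checks a certificate shared between the parties. An ordinary certificate would disclose the answer. We therefore write it in signed ballots and enforce their validity by covering all pairs of classes. The pairwise products vanish on every valid ballot, so they can be checked without being informative.

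### A. Contributions

- We construct total functions with randomized communication complexity $\gamma^{2-o(1)}$. This settles the optimal exponent in terms of the approximate $\gamma_2$ norm, and likewise in terms of discrepancy.
- We show that the hardest total functions on $n$-bit inputs with $\gamma\le n^\alpha$ have complexity $n^{\min\{2\alpha,1\}+o(1)}$, for every fixed $\alpha>0$.
- We improve the lower bound in terms of approximate rank from $r^{1/3}$ to $r^{1/2-o(1)}$.
- Our lower bounds hold for unrestricted protocols and use no lifting theorem. They come from extending a protocol to a larger input space in which certificates can be forged.

## II. Problem Formulation

Alice holds a row and Bob a column of a finite $\{0,1\}$-matrix $F$ with no missing entries. We write $R(F)$ for its public-coin communication complexity with error $1/3$, and $n(F)$ for the number of bits needed to name a row or a column. Logarithms are base $2$.

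### A. Complexity Measures

**Definition 1 (Approximate Norm and Rank).** For a real matrix $M$, let $\gamma_2(M)$ be the least value of $\max_{i,j}\|u_i\|_2\|v_j\|_2$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. Let $\gamma(F)$ and $\operatorname{rk}(F)$ be the least $\gamma_2$ norm and the least rank of a matrix within $1/3$ of $F$ in every entry.

Let $\operatorname{disc}(F)$ denote rectangle discrepancy, minimized over input distributions. For nonconstant $F$, it is known [2], [3], [6] that

$$R(F)=O(\operatorname{disc}(F)^{-2}),\qquad \operatorname{disc}(F)^{-1}=O(\gamma(F)),\qquad R(F)\le n(F)+1. \tag{1}$$

If $M$ is within $1/4$ of $F$ in every entry, random projection [9] gives

$$\operatorname{rk}(F)=O\big(\gamma_2(M)^2\,n(F)\big). \tag{2}$$

### B. Main Result

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every integer $m\ge C$ and every sufficiently large integer $k$, put $N=k^m$. Then there are a total function $F$ and a matrix $M$ within $1/4$ of $F$ in every entry such that*

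$$n(F)\le Nk^C,\qquad \gamma_2(M)\le \sqrt N\,k^C,\qquad R(F)\ge N/k^C .$$

**Corollary 1.** *There is a sequence of total functions with $R(F)\to\infty$ and*

$$R(F)=\gamma(F)^{2+o(1)}=\operatorname{disc}(F)^{-2+o(1)},\qquad R(F)\ge \operatorname{rk}(F)^{1/2-o(1)} .$$

*For fixed $\alpha>0$, the maximum of $R(F)$ subject to $n(F)\le n$ and $\gamma(F)\le n^\alpha$ is $n^{\min\{2\alpha,1\}+o(1)}$.*

*Proof.* Since $k^C=N^{C/m}$, the first claim follows from (1) and (2) by letting $m\to\infty$. For the second, (1) gives the upper bound. For the lower bound, fix $\epsilon>0$, take $m$ large, and choose $k$ so that $N=n^{(1-\epsilon)\min\{2\alpha,1\}+o(1)}$. ∎

### C. The Local Expert

Let $\Delta$ be the power of two in $[100\sqrt N,200\sqrt N)$. Define two classes of pairs $x,y\in\{\pm1\}^N$ by

$$\mathcal S_0=\{-\Delta\le\langle x,y\rangle<\Delta\},\qquad \mathcal S_1=\{19\Delta\le\langle x,y\rangle<21\Delta\}.$$

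The expert is $P(x,y)=\langle x,y\rangle/(20\Delta)$, and its *domain* is $\mathcal S=\mathcal S_0\cup\mathcal S_1$. On the domain, $P$ is within $1/20$ of the class. Also, $\gamma_2(P)\le\sqrt N$ and $|P|\le N$ everywhere. We use the following form of the gap-Hamming bound [4], [10], and include a short proof.

**Lemma 1.** *A randomized protocol that finds the class of every pair in $\mathcal S$ with error at most $0.35$ uses $\Omega(N)$ bits.*

### D. Conventions

From now on, $m$ is a large fixed integer and $k\to\infty$. **Exponents in $k^{O(1)}$ never depend on $m$.** Factors depending only on $m$, and powers of $\log k$ with such exponents, are absorbed into one factor of $k$. Let $\mathbb F$ be the field of order $q$, where $q$ is the power of $3$ in $[k\log k,3k\log k)$.

For a complex function $g$ on $\mathbb F^j$, let $\|g\|$ be the sum of the absolute values of its Fourier coefficients. We use these standard facts.

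- The norm is submultiplicative and does not increase under affine substitutions.
- The indicator of an affine subspace has norm $1$. Hence $|g|\le1$ implies $\|g\|\le q^j$.
- For real $g$, the matrix with entries $g(r+r')$ has $\gamma_2$ norm at most $\|g\|$.
- The $\gamma_2$ norm is submultiplicative under entrywise products.

## III. Paper Organization

Sections IV–VII address the following questions in order.

1. How can a class be recorded so that it is easy to check, while many such records are hard to combine?
2. How can a function of small norm reject every false certificate?
3. How can membership in $\mathcal S$ be certified without revealing the class?
4. Why is the resulting total function hard for every protocol?

Section VIII discusses what remains open, and Section IX reviews related work. Proofs not given in the text appear in the Appendix.

## IV. Ballots and the Covering Condition

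**Definition 2 (Ballot).** Let $\mathcal Y$ be a finite set of classes. A *ballot* for $c\in\mathcal Y$ is one of the two signed unit vectors $\pm e_c\in\mathbb F^{\mathcal Y}$. A *random ballot* has a uniform sign.

A vector $u$ is a ballot if and only if

$$u_cu_{c'}=0\ \text{ for all }c\ne c',\qquad \Big(\sum_c u_c\Big)^2=1. \tag{3}$$

The first family of equations resembles the covering condition of [1]: if a pair is omitted, both of its classes can survive. The usual encoding, with $u_c^2=u_c$, would fix the sign and make every $\mathbb F$-valued function of the class linear in $u$. Pairwise constraints leave the sign free.

### A. Reading Ballots

**Lemma 2.** *Let $\mathcal Y\subseteq\mathbb F^j$. There is a real function $T$ of any given number of pairs $(c_\alpha,u_\alpha)\in\mathbb F^j\times\mathbb F^{\mathcal Y}$ with $|T|\le1$ and $\|T\|\le k^{17}$, such that:*

1. *$T=1$ if every $u_\alpha$ is a ballot for $c_\alpha$;*
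2. *$|T|\le N^{-2}$ if this holds for at most a $2^{-m^2}$ fraction of the pairs.*

*Proof.* Let $w(u)$ be the number of nonzero entries of $u$. The function

$$\theta(u)=2^{1-w(u)}=2\prod_c\frac{1+\mathbf 1[u_c=0]}{2}$$

has norm at most $2$. Define

$$\tau(c,u)=\sum_{s=\pm1}\mathbf 1\Big[\sum_{c'}u_{c'}=s,\ \sum_{c'}u_{c'}c'=sc\Big]\cdot\theta(u)^m\prod_{i=1}^m\frac{\theta(u)-2^{-i}}{1-2^{-i}} .$$

Then $\|\tau\|\le2\cdot10^m\le16^m$. If $w(u)\le1$, then $\tau$ indicates whether $u$ is a ballot for $c$. It vanishes when $2\le w(u)\le m+1$. For larger weights, each fraction has modulus at most $1$, so $|\tau|\le2^{-m^2}$.

Let $T$ be the average of the $\tau(c_\alpha,u_\alpha)$, raised to the power $\lceil4\log N/m^2\rceil$. In case 2, the average has modulus at most $2^{1-m^2}\le2^{-m^2/2}$, as required. Finally, $\|T\|\le16^mk^{16}\le k^{17}$. ∎

### B. What Ballots Reveal

A character applied to many random ballots behaves like a low-degree polynomial in their classes.

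**Lemma 3.** *Let $u_1,\dots,u_n$, with $n\ge2$, be independent random ballots for classes $\omega_1,\dots,\omega_n$. For every character $\chi$ and integer $D\ge1$, the function $\omega\mapsto\mathbb E\chi(u)$ is uniformly within $2^{-D}$ of a function*

$$\sum_{J\subseteq[n],\ |J|\le t}c_J\prod_{j\in J}\iota_j(\omega_j),$$

*where each $\iota_j$ is $\{0,1\}$-valued, $t=O(\sqrt{nD}\log n)$, and $\sum_J|c_J|\le n^{O(t)}$.*

## V. Authority Functions

A *quadratic system* in a vector $z$ over $\mathbb F$ is a list of equations $f_i(z)f_i'(z)=f_i''(z)$ with $f_i,f_i',f_i''$ affine. Its *size* is the number of variables plus the number of equations. We first make violations of a system visible almost everywhere, without giving characters any extra power.

**Lemma 4.** *For a quadratic system of size $Nk^{O(1)}$, there are an auxiliary vector $\pi$ of dimension $Nk^{O(1)}$, a set $\mathcal A$ of pairs $(z,\pi)$ defined by affine equations, a set $\mathcal Y\subseteq\mathbb F^{15}$, and $Nk^{O(1)}$ affine maps $\nu_\alpha(z,\pi)\in\mathbb F^{15}$ with the following properties. Call $(z,\pi)$ correct if it lies in $\mathcal A$ and every $\nu_\alpha$ lies in $\mathcal Y$.*

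1. *If $(z,\pi)$ is correct, then $z$ is a solution.*
2. *If $(z,\pi)\in\mathcal A$ is not correct, then $\nu_\alpha\in\mathcal Y$ for at most a $2^{-m^2}$ fraction of the $\alpha$.*
3. *Every solution $z$ has a distribution on correct pairs $(z,\pi)$ such that, for each character $\chi$, the function $z\mapsto\mathbb E\chi(z,\pi)$ agrees on solutions with a function of norm at most $1$.*

An authority function must be nearly Boolean everywhere. On false statements it must also be tiny, because $P$ can be large outside its domain. We obtain both properties by applying Lemma 4 twice.

**Theorem 2.** *For a quadratic system of size $Nk^{O(1)}$, there are a certificate vector $\kappa$ of dimension $Nk^{O(1)}$, a set $V$ of pairs $(z,\kappa)$, and a real function $\Gamma$ with $\|\Gamma\|\le k^{O(1)}$, such that:*

1. *$\Gamma=1$ on $V$, and $|\Gamma|\le1/10$ outside $V$;*
2. *$|\Gamma|\le N^{-2}$ whenever $z$ is not a solution;*
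3. *every solution $z$ has a distribution on certificates with $(z,\kappa)\in V$. For each character $\chi$ and integer $D\ge1$, the function $z\mapsto\mathbb E\chi(\kappa)$ is, on solutions, within $2^{-D}$ of a function of norm at most $2^{\sqrt{ND}\,k^{O(1)}}$.*

*Proof.* Apply Lemma 4, and introduce a vector $u_\alpha\in\mathbb F^{\mathcal Y}$ for each $\alpha$. Form a second system in $(z,\pi,u)$ from the equations of $\mathcal A$, the equations (3) for each $u_\alpha$, and the coordinates of

$$u_{\alpha,c}\,(\nu_\alpha-c)=0\qquad(c\in\mathcal Y).$$

Its solutions are the correct pairs $(z,\pi)$ together with a ballot for each $\nu_\alpha$. Its size is $Nk^{O(1)}$. Apply Lemma 4 to it, obtaining $\pi',\mathcal A',\mathcal Y'$ and $\nu'_{\alpha'}$.

Put $\kappa=(\pi,u,\pi')$, and let $V$ be the set of correct pairs for the second system. Define

$$\Gamma=\Big(\mathbf 1_{\mathcal A'}\cdot\operatorname*{avg}_{\alpha'}\mathbf 1[\nu'_{\alpha'}\in\mathcal Y']\Big)\cdot\Big(\mathbf 1_{\mathcal A}\cdot T\big((\nu_\alpha,u_\alpha)_\alpha\big)\Big).$$

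Then $\|\Gamma\|\le q^{15}k^{17}$. Both factors are bounded by $1$ and equal $1$ on $V$. Outside $V$, the first factor is at most $2^{-m^2}$. If $z$ is not a solution, the second has modulus at most $N^{-2}$, by Lemmas 2 and 4.

For part 3, draw $\pi$ as in Lemma 4, then independent random ballots $u$, and then $\pi'$. We average in the opposite order. Averaging over $\pi'$ leaves a combination of characters of $(z,\pi,u)$ with total weight at most $1$.

Next, apply Lemma 3 to the $u$-part of each character. Every function $\iota_\alpha(\nu_\alpha)$ has norm at most $q^{15}$. Thus, with error at most $2^{-D}$, we obtain a function of $(z,\pi)$ of norm at most $2^{\sqrt{ND}\,k^{O(1)}}$. By Lemma 4, its average over $\pi$ agrees on solutions with a function satisfying the same bound. ∎

## VI. Certifying the Domain

**Definition 3 (Panel).** A *panel* consists of experts $j$ with class sets $\mathcal Y_j$, and a list of *conflicts* $((j,c),(j',c'))$. A *labeling* $\omega$ selects a class $\omega_j\in\mathcal Y_j$ for each expert. It is *conflict-free* if it never selects both members of a conflict.

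In addition to $x$ and $y$, Alice and Bob will hold *keys* $a,b\in\mathbb K^2$, where $\mathbb K$ is a large field. Put

$$\beta(a,b)=a_1b_1+a_2+b_2 .$$

Our panel certifies that $(x,y)\in\mathcal S$ or $\beta(a,b)=0$. Each of the four inputs $\xi=x,y,a,b$ has an encoding $\operatorname{Enc}(\xi)$ over $\mathbb F$, and a designated list of experts of the same length with class set $\mathbb F$. A labeling is *proper* for $(x,y,a,b)$ if it is conflict-free and the four lists carry the four encodings.

**Lemma 5.** *There are a field $\mathbb K$ with $N\le\log|\mathbb K|\le Nk$, a family $\Phi$ of at most $2^{N/k}$ functions $\mathbb K^2\to\{0,1\}$, and a panel as above with $Nk^{O(1)}$ classes and conflicts in total, with the following properties.*

1. *In a conflict-free labeling, the list for $\xi$ either equals $\operatorname{Enc}(\xi)$ or agrees with it in at most a $2^{-m^2}$ fraction of positions.*
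2. *If a proper labeling exists and $\beta(a,b)\ne0$, then $(x,y)\in\mathcal S$.*
3. *There is a random proper labeling $\omega^{\rm real}$ whenever $(x,y)\in\mathcal S$, and another, $\omega^{\rm sim}$, whenever $\beta(a,b)=0$. For each $(x,y)\in\mathcal S$ and each $[0,1]$-valued function $g$ of at most $N/k^4$ labels, there are coefficients $c_{\phi\psi}\in[0,1]$ such that*

$$\mathbb E g(\omega)=\sum_{\phi,\psi\in\Phi}c_{\phi\psi}\,\phi(a)\psi(b).$$

   *The same coefficients serve both labelings and all keys for which they are defined.*

4. *The experts split into left, middle and right groups, with no conflict between left and right. In $\omega^{\rm sim}$, the middle labels are drawn without reference to $x,y$. Given these, the left labels are drawn using $x$, and the right labels are drawn independently using $y$.*

Represent a labeling by a vector $z$ of ballots. Such vectors for conflict-free labelings are exactly the solutions of (3) for each expert, together with $z_{j,c}z_{j',c'}=0$ for each conflict.

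These equations form two systems. One involves the left and middle ballots $z_L$, and the other the middle and right ballots $z_R$. Apply Theorem 2 to each, obtaining $(\kappa_L,V_L,\Gamma_L)$ and $(\kappa_R,V_R,\Gamma_R)$. Let $G$ be the vector space of all triples $Z=(z,\kappa_L,\kappa_R)$.

Define $Z^{\rm real}$ and $Z^{\rm sim}$ by drawing the corresponding labeling, then independent random ballots, and then the two certificates independently.

**Lemma 6.** *Let $D=\lfloor N/k^{C_0}\rfloor$, where $C_0$ is a large absolute constant and $m>C_0$. For every $(x,y)\in\mathcal S$ and character $\chi$ of $G$, there are coefficients with $|c_{\phi\psi}(\chi)|\le2^{N/k}$ such that*

$$\Big|\mathbb E\chi(Z)-\sum_{\phi,\psi\in\Phi}c_{\phi\psi}(\chi)\phi(a)\psi(b)\Big|\le4\cdot2^{-D}.$$

*This holds for $Z^{\rm real}$ with any keys, and for $Z^{\rm sim}$ whenever $\beta(a,b)=0$.*

*Proof.* Apply Theorem 2 to both certificates. It shows that $\mathbb E[\chi(Z)\mid z]$ is within $3\cdot2^{-D}$ of a function of norm at most $2^{D_1}$, for an integer $D_1\le\sqrt{ND}\,k^{O(1)}$.

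Apply Lemma 3, with precision parameter $D+D_1$, to each character in this function. With additional error $2^{-D}$, we obtain a combination of Boolean functions of at most

$$t\le\sqrt{N(D+D_1)}\,k^{O(1)}\le Nk^{O(1)-C_0/4}$$

labels each. Its total weight is at most $2^{D_1+O(t\log N)}$. For large $C_0$, we have $t\le N/k^4$ and weight at most $2^{N/k}$. This combination does not depend on how the labeling was drawn, so part 3 of Lemma 5 completes the proof. ∎

## VII. Bounds for the Total Function

### A. Choosing the Keys

We restrict the keys so that $\beta$ never vanishes, while preserving the behavior of short protocols.

Let $d=\lfloor D/2\rfloor$, and consider the complete binary protocol tree of depth $d$ with alternating speakers. A deterministic strategy for Alice chooses a bit at each of her nodes. Associate with it the vector in $\{0,1\}^{2^d}$ indicating the leaves consistent with those choices. The convex hull $\mathcal C_A$ of these vectors represents her randomized strategies. Define $\mathcal C_B$ in the same way. Independent strategies $v\in\mathcal C_A$ and $v'\in\mathcal C_B$ reach leaf $\ell$ with probability $v_\ell v'_\ell$.

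**Lemma 7.** *Let $\delta=2^{-5N/k}$. There are nonempty sets $\mathcal K_A,\mathcal K_B\subseteq\mathbb K^2$ with $\beta\ne0$ on $\mathcal K_A\times\mathcal K_B$ and the following property. For every map $v:\mathcal K_A\to\mathcal C_A$, there is a map $v^*:\mathbb K^2\to\mathcal C_A$ such that*

$$\big|\mathbb E_{a\in\mathcal K_A}\phi(a)v_\ell(a)-\mathbb E_{a\in\mathbb K^2}\phi(a)v^*_\ell(a)\big|\le\delta\qquad\text{for all }\phi\in\Phi\text{ and all }\ell .$$

*The same holds for $\mathcal K_B$ and $\mathcal C_B$.*

*Proof.* Put $L=|\Phi|2^d\le2^{2N/k}$. For $\theta$ in the unit ball of $\ell_1^L$, let

$$h_\theta(a)=\max_{v\in\mathcal C_A}\sum_{\phi,\ell}\theta_{\phi\ell}\,\phi(a)v_\ell .$$

This function is bounded by $1$ and is $1$-Lipschitz in $\theta$. The ball has a $\delta/4$-net of size at most $(12/\delta)^L$.

Let $\mathcal K_A$ consist of $s=\lceil2^{13N/k}\rceil$ independent uniform keys. By Hoeffding's inequality and a union bound over the net, with probability $1-o(1)$,

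$$\mathbb E_{\mathcal K_A}h_\theta\le\mathbb E_{\mathbb K^2}h_\theta+\delta\qquad\text{for all }\theta. \tag{4}$$

Choose $\mathcal K_B$ independently in the same way. A repeated key or a pair with $\beta=0$ occurs with probability $O(s^2/|\mathbb K|)=o(1)$. Fix a choice with neither defect for which (4) and its counterpart for Bob hold.

As $v^*$ varies, the vectors $(\mathbb E_{\mathbb K^2}\phi v_\ell^*)_{\phi,\ell}$ form a compact convex set with support function $\mathbb E_{\mathbb K^2}h_\theta$. If $(\mathbb E_{\mathcal K_A}\phi v_\ell)_{\phi,\ell}$ were farther than $\delta$ from this set in $\ell_\infty$, a separating hyperplane would contradict (4). ∎

**Definition 4 (The Function $F$).** Alice holds $(x,a,r)\in\{\pm1\}^N\times\mathcal K_A\times G$, and Bob holds $(y,b,r')\in\{\pm1\}^N\times\mathcal K_B\times G$. Write $r+r'=(z,\kappa_L,\kappa_R)$. The input is *admissible* if $z$ represents a proper labeling for $(x,y,a,b)$, $(z_L,\kappa_L)\in V_L$, and $(z_R,\kappa_R)\in V_R$. Set $F=1$ if the input is admissible and $(x,y)\in\mathcal S_1$. Set $F=0$ on all other inputs.

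Thus $F$ is total and $n(F)\le Nk^{O(1)}$. The next two subsections prove the remaining claims of Theorem 1.

### B. Upper Bound on the Norm

For $\xi=x,y,a,b$, let $T_\xi$ be the function of Lemma 2 that compares $\operatorname{Enc}(\xi)$ with the corresponding part of $z$. One party knows $\operatorname{Enc}(\xi)$, so $T_\xi$ is a function of the sum of two locally known vectors. Define

$$M=P\cdot\Gamma_L\Gamma_R\cdot T_xT_yT_aT_b .$$

Submultiplicativity gives $\gamma_2(M)\le\sqrt N\,k^{O(1)}$. Every factor except $P$ is bounded by $1$. There are three cases.

1. If $z$ does not represent a conflict-free labeling, then $F=0$ and one of $\Gamma_L,\Gamma_R$ has modulus at most $N^{-2}$. Hence $|M|\le1/N$.
2. If the labeling is conflict-free but not proper, then $F=0$. By Lemmas 2 and 5, some $T_\xi$ has modulus at most $N^{-2}$. Again $|M|\le1/N$.
3. If the labeling is proper, then every $T_\xi$ equals $1$. Since $\beta(a,b)\ne0$, we have $(x,y)\in\mathcal S$. On an admissible input, $M=P$ is within $1/20$ of $F$. Otherwise, $F=0$ and $|M|\le|P|/10<1/4$.

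### C. Lower Bound on Communication

Suppose that $R(F)\le d/2-1$. We may then arrange the protocol on the alternating tree of depth $d$. We will turn it into a $d$-bit protocol for the problem in Lemma 1.

Fix its public coins. Let $A(x,a,r)\in\mathcal C_A$ and $B(y,b,r')\in\mathcal C_B$ be the strategies used on each input. Apply Lemma 7 separately for each $(x,r)$ and each $(y,r')$. This gives strategies $A^*$ and $B^*$ defined for all keys in $\mathbb K^2$. For $(x,y)\in\mathcal S$, consider two experiments.

- **Real.** Draw $(a,b)$ uniformly from $\mathcal K_A\times\mathcal K_B$. Split $Z^{\rm real}$ into uniformly random additive shares $r,r'$, and run $A,B$.
- **Simulated.** Draw $(a,b)$ uniformly subject to $\beta(a,b)=0$. Split $Z^{\rm sim}$ in the same way, and run $A^*,B^*$.

In the real experiment, the input is admissible and $F$ equals the class of $(x,y)$.

The simulated experiment can be prepared without communication. The parties use public coins for the keys, the middle ballots, and a uniform $U\in G$. By part 4 of Lemma 5, Alice can generate the left ballots and $\kappa_L$, while Bob generates the right ballots and $\kappa_R$. Each fills the remaining coordinates with zeros, with the middle ballots assigned to Alice. Alice adds $U$ to her vector, and Bob subtracts it from his.

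It remains to show that the two distributions on leaves are close. Fix a leaf $\ell$, and write $A_a(r)=A_\ell(x,a,r)$ and $B_b(r')=B_\ell(y,b,r')$. Given the keys, the probability of this leaf is

$$\mathbb E\,A_a(r)B_b(Z-r)=\sum_\chi\widehat A_a(\chi)\widehat B_b(\chi)\,\mathbb E\chi(Z).$$

By Cauchy–Schwarz and Parseval, $\sum_\chi|\widehat A_a(\chi)\widehat B_b(\chi)|\le1$. For a distribution $\mu$ on key pairs, set

$$I_\mu(A,B)=\sum_{\phi,\psi}\sum_\chi c_{\phi\psi}(\chi)\,\mathbb E_\mu\big[\phi(a)\widehat A_a(\chi)\,\psi(b)\widehat B_b(\chi)\big].$$

Let $\mu_{\rm real}$ and $\mu_{\rm sim}$ be the key distributions in the two experiments. By Lemma 6, the two leaf probabilities are within $4\cdot2^{-D}$ of $I_{\mu_{\rm real}}(A,B)$ and $I_{\mu_{\rm sim}}(A^*,B^*)$, respectively. We compare both with $I_{\mu_0}(A^*,B^*)$, where $\mu_0$ is uniform on all key pairs.

For a product distribution, the expectation in $I_\mu$ is a product of Fourier coefficients of $\mathbb E_a\phi(a)A_a$ and $\mathbb E_b\psi(b)B_b$. These functions are bounded by $1$, and the replacement in Lemma 7 changes each by at most $\delta$ pointwise. Cauchy–Schwarz and Parseval therefore give

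$$|I_{\mu_{\rm real}}(A,B)-I_{\mu_0}(A^*,B^*)|\le2^{3N/k}\cdot2\delta. \tag{5}$$

Next, the matrix $\mathbf 1[\beta(a,b)=0]$ has $|\mathbb K|$ ones in each row and column. Two distinct rows share one $1$ if their values of $a_1$ differ, and none otherwise. Its second singular value is thus $\sqrt{|\mathbb K|}$. Consequently, for all complex functions $f,g$,

$$|\mathbb E_{\mu_{\rm sim}}f(a)g(b)-\mathbb E_{\mu_0}f(a)g(b)|\le|\mathbb K|^{-1/2}\big(\mathbb E|f|^2\,\mathbb E|g|^2\big)^{1/2}.$$

Apply this to each term of $I_\mu$, and sum over $\chi$ using Cauchy–Schwarz and Parseval. We obtain

$$|I_{\mu_0}(A^*,B^*)-I_{\mu_{\rm sim}}(A^*,B^*)|\le2^{3N/k}\cdot2^{-N/2}. \tag{6}$$

By (5), (6) and $d\le\min\{D/2,N/k\}$, the leaf distributions have $\ell_1$ distance at most

$$2^d\big(8\cdot2^{-D}+2\cdot2^{-2N/k}+2^{3N/k-N/2}\big)=o(1).$$

This holds for every $(x,y)\in\mathcal S$ and every value of the original public coins. Averaging over those coins, the simulated experiment finds the class with error $1/3+o(1)$, using $d=o(N)$ bits. This contradicts Lemma 1. Hence $R(F)>d/2-1\ge N/k^{C_0+1}$, and Theorem 1 follows. ∎

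## VIII. Discussion and Future Work

Corollary 1 determines the optimal exponents for the approximate $\gamma_2$ norm and for discrepancy. For approximate rank, we improve the lower bound but do not determine the optimal exponent. Going beyond $1/2$ would require a different way to bound rank. Indeed, (1) gives $R(F)=O(\gamma(F)\sqrt{n(F)})$, so our exponent is the best obtainable through (2).

The key sets in Lemma 7 are chosen at random, and an explicit choice would be of interest. We also leave open whether the subpolynomial losses can be removed, so that a total function satisfies $R(F)=\Omega(\gamma(F)^2)$.

## IX. Related Work

### A. Approximate Rank and Local Experts

The sink function [5] is the indicator of the union of the one-vs.-one output sets in [1]. The examples in [7] and [8] are also built from essentially disjoint equality tests. Their norm bound is the number of tests, and running all the tests gives a protocol of essentially that cost. This is why that line of work stops at a cubic gap. The lower bounds in [7] concern parity decision trees, and the cubic gap for communication was obtained in [8] by restricting the inputs. Our restriction has a different purpose, which is to remove the inputs on which certificates can be forged.

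### B. Removing Promises

Lookup functions [11] make promise problems total by storing a certificate at an address determined by the answer. Gavinsky [12] and Le Gall [13] recently obtained exponential quantum advantages for total functions, and Le Gall combines lookup functions with the fully linear proofs of [14]. The polynomial identity in Lemma 4 is a proof of that type. Our setting needs a subpolynomial overhead in both norm and input length, which we obtain by concealing the contents of a single certificate.

### C. Zero Knowledge

Several ingredients adapt known cryptographic ideas. Proofs that hide their witness from a bounded number of queries go back to [15]. The polynomial masking in Lemma 5 is in the spirit of [16], [17]. Protection against parities was used to resist bounded communication in [18], and the link between local indistinguishability and approximate degree was developed in [19]. The polynomial in Lemma 3 is a variant of the small-error approximation to OR [20]. The alternative $\beta=0$ is a simulation trapdoor as in [21], [22].

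## Appendix

### A. Proof of Lemma 1

Consider a $d$-bit protocol. Let $p(\theta)$ be its acceptance probability when the pairs $(x_i,y_i)$ are independent, with uniform marginals and correlation $\theta$.

To bound $p'(0)$, we may assume that the protocol is deterministic. Run it on the signs of independent standard Gaussian vectors $X,Y$. Given the transcript, these vectors remain independent. Denote their conditional means by $u,v$ and their conditional covariances by $\Sigma,\Sigma'$.

Conditioning on the transcript lowers differential entropy by at most $d\ln2$ on average. Since Gaussians maximize entropy for a given covariance, $\mathbb E\ln\det(\Sigma\Sigma')\ge-2d$. Applying $\lambda\ge1+\ln\lambda$ to the eigenvalues of $\Sigma\Sigma'$ gives

$$N=\mathbb E\langle X,Y\rangle^2\ge\mathbb E\operatorname{tr}(\Sigma\Sigma')+\mathbb E\langle u,v\rangle^2\ge N-2d+\mathbb E\langle u,v\rangle^2 .$$

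The derivative of the acceptance probability with respect to the Gaussian correlation $\rho$, at $\rho=0$, is $\mathbb E[\mathbf 1_{\rm accept}\langle X,Y\rangle]=\mathbb E[\mathbf 1_{\rm accept}\langle u,v\rangle]$. Its modulus is therefore at most $\sqrt{2d}$. The signs have correlation $(2/\pi)\arcsin\rho$, so $|p'(0)|\le(\pi/2)\sqrt{2d}$.

Now modify the protocol by replacing each coordinate, with probability $\theta$, by a common public random sign. Its acceptance function becomes $\theta'\mapsto p(\theta+(1-\theta)\theta')$. Hence $|p'(\theta)|\le5\sqrt d$ for $0\le\theta\le1/2$.

By Chebyshev's inequality, correlations $0$ and $20\Delta/N$ produce pairs in $\mathcal S_0$ and $\mathcal S_1$, respectively, with probability at least $1-10^{-4}$. Thus $1/4\le5\sqrt d\cdot20\Delta/N$, which gives $d=\Omega(N)$. ∎

### B. Proof of Lemma 3

In characteristic $3$, characters take values among the cube roots of unity. Averaging over the sign of one ballot therefore gives either $1$ or $-1/2$. Thus

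$$\mathbb E\chi(u)=(-1/2)^s,\qquad s=\sum_j\iota_j(\omega_j),$$

for suitable Boolean functions $\iota_j$. We approximate $(-1/2)^s$ on $\{0,\dots,n\}$ by a polynomial $Q$. If $n\le2D$, exact interpolation suffices.

Otherwise, let $C_e$ be the Chebyshev polynomial of degree $e$. For $0\le i\le D$, put

$$Q_i(s)=\prod_{\substack{0\le j\le2D\\ j\ne i}}\frac{s-j}{i-j}\cdot\frac{C_e(1+(2D-s)/n)}{C_e(1+(2D-i)/n)} ,$$

where the Chebyshev ratio occurs once, outside the product. For integers $0\le s\le2D$, we have $Q_i(s)=\mathbf 1[s=i]$.

Recall that $|C_e|\le1$ on $[0,1]$, and that $C_e(1+\eta)\ge2^{e\sqrt\eta-1}$ for $0\le\eta\le1$. For $2D<s\le n$, it follows that

$$|Q_i(s)|\le n^{2D}\,2^{1-e\sqrt{D/n}}\le2^{-D-2}$$

with a suitable $e=O(\sqrt{nD}\log n)$. Hence $Q=\sum_{i\le D}(-1/2)^iQ_i$ has error at most $2^{-D}$ and degree at most $t=2D+e$.

In either case, $|Q|\le2$ on $\{0,\dots,n\}$. On this set, Newton's formula expresses $Q$ in terms of $\binom sj$ for $j\le\min\{t,n\}$, with coefficients of modulus at most $2^{j+1}$. Substituting $\binom sj=\sum_{|J|=j}\prod_{i\in J}\iota_i(\omega_i)$ proves the lemma. ∎

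### C. Proof of Lemma 4

*1) Construction.* Fix $H\subseteq\mathbb F$ of size $k$. After adding trivial equations, index the equations by $H^\mu$, where $\mu=m+O(1)$. Let $\mathcal U$ be the space of $\mu$-variate polynomials with individual degrees below $k$. For $v\in\mathbb F^{H^\mu}$, let $\tilde v\in\mathcal U$ be its interpolant. Let $\mathcal U_0$ be the space of polynomials that vanish on $H^\mu$ and have individual degrees below $2k$.

The vector $\pi$ consists of $g_1,\dots,g_6\in\mathcal U_0$, $g_1',\dots,g_6'\in\mathcal U$, and a polynomial $h$ with individual degrees below $3k$. Write $f=(f_i(z))_i$, and similarly $f',f''$. The set $\mathcal A$ is defined by $h|_{H^\mu}=f''$. Consider the identity

$$h=\tilde f\tilde f'+\sum_{j=1}^6g_jg_j'. \tag{7}$$

For $\alpha\in\mathbb F^\mu$, let $\nu_\alpha$ list the values of these fifteen polynomials at $\alpha$. Let $\mathcal Y$ be the set of lists satisfying (7). Both $q^\mu$ and the dimension of $\pi$ are at most $Nk^{O(1)}$.

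Restricting (7) to $H^\mu$ proves part 1. If (7) fails as a polynomial identity, the Schwartz–Zippel lemma shows that it holds on at most a $3k\mu/q\le2^{-m^2}$ fraction of points. This proves part 2.

*2) The distribution.* Given a solution $z$, choose all $g_j,g_j'$ independently and uniformly, and define $h$ by (7). The resulting pair is correct.

Fix a nontrivial additive character $\mathsf e$ of $\mathbb F$. The $h$-part of $\chi$ is $\mathsf e(\Lambda(h))$ for a linear functional $\Lambda$. Let $\rho$ be the rank of the bilinear form $\Lambda(gg')$ on $\mathcal U_0\times\mathcal U$.

Averaging over $g_j'$ gives zero unless $g_j$ satisfies an affine system of rank $\rho$. Therefore $\mathbb E\chi(z,\pi)$ is the product of a constant of modulus at most $q^{-6\rho}$, a character of $z$, and $\mathsf e(\Lambda(\tilde f\tilde f'))$. It suffices to show that the last factor agrees on solutions with a function of norm at most $q^{6\rho}$.

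*3) A rank bound.* Let $B$ be the matrix of the form $(v,v')\mapsto\Lambda(\tilde v\tilde v')$. For $S\subseteq H^\mu$, let $\eta\in\mathcal U$ interpolate the indicator of $S$. If $v$ is supported on $S$ and $v'$ on its complement, then

$$\tilde v\tilde v'=(\eta\tilde v')\,\tilde v+\big((1-\eta)\tilde v\big)\,\tilde v' .$$

Both factors in parentheses lie in $\mathcal U_0$. Hence $\operatorname{rank}B[S,S^c]\le2\rho$ for every $S$.

Choose disjoint sets $I,J$ for which $B[I,J]$ is nonsingular and as large as possible, allowing empty sets. Then $|I|=|J|\le2\rho$. The matrix

$$B-B[\cdot,J]\,B[I,J]^{-1}B[I,\cdot]$$

vanishes on the rows in $I$ and the columns in $J$. By maximality and the Schur complement formula, it also vanishes at $(i,j)$ for distinct $i,j\notin I\cup J$. Its remaining off-diagonal entries lie in the rows in $J$ or the columns in $I$. Thus $B$ is a diagonal matrix plus a matrix of rank at most $6\rho$.

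On solutions, the diagonal part contributes $\sum_i\lambda_if_if_i'=\sum_i\lambda_if_i''$, which is affine in $z$. The remainder is a sum of at most $6\rho$ products of two affine functions. The function $(s,t)\mapsto\mathsf e(st)$ on $\mathbb F^2$ has norm $q$, so the required bound follows. ∎

### D. Proof of Lemma 5

*1) The field.* Choose distinct primes $k_1,\dots,k_m\in[k,2k]$, and put $N'=\prod_ik_i\in[N,2^mN]$. By Linnik's theorem, there is a prime $p\equiv1\pmod{2N'}$ with $p\le (2N')^{O(1)}$. In particular, $p>2N$. Let $g_0$ generate $\mathbb F_p^\times$, and define

$$\Pi_i=X_i^{k_i}-g_0,\qquad \mathfrak m=(\Pi_1,\dots,\Pi_m),\qquad \mathbb K=\mathbb F_p[X_1,\dots,X_m]/\mathfrak m .$$

Each $\Pi_i$ is irreducible, because $k_i$ is prime and $g_0$ is not a $k_i$-th power. The degrees are pairwise coprime, so $\mathbb K$ is a field of order $p^{N'}$.

Let $\mathcal P_c$ be the space of polynomials with degree below $ck_i$ in each $X_i$. Every element of $\mathbb K$ has a unique *reduced* representative in $\mathcal P_1$. By successive division, every $E\in\mathfrak m\cap\mathcal P_c$ can be written as $\sum_i\Pi_iE_i$ with $E_i\in\mathcal P_c$.

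Let $\operatorname{ct}:\mathbb K\to\mathbb F_p$ give the constant term of the reduced representative. Choose $\zeta_i\in\mathbb F_p^\times$ of order $k_i$, and let $\sigma_i$ substitute $\zeta_iX_i$ for $X_i$. This map preserves $\mathfrak m$ and each $\mathcal P_c$. Inspecting monomials shows that

$$\ker(\operatorname{ct})=\sum_i(\sigma_i-1)\mathbb K. \tag{8}$$

Take distinct reduced monomials $t_1,\dots,t_N$. Put $\hat x=\sum_ix_it_i$ and $\hat y=\sum_iy_it_i^{-1}$ in $\mathbb K$. Then $\operatorname{ct}(\hat x\hat y)=\langle x,y\rangle\bmod p$.

*2) The equations.* Let $c_0=20\Delta$, and let $c_j=2^{j-1}$ for $1\le j\le\log(2\Delta)$. The inner products allowed in $\mathcal S$ are the numbers $-\Delta+\sum_jc_js_j$ with $s_j\in\{0,1\}$. Consider the following equations over $\mathbb K$ in the unknowns $\beta',x',y',s_j,w_i$:

$$\begin{gathered}\beta(a,b)-\beta'=0,\qquad \beta'(\hat x-x')=0,\qquad \beta'(\hat y-y')=0,\\ s_j^2-s_j=0,\qquad x'y'+\Delta-\sum_jc_js_j-\sum_i(\sigma_iw_i-w_i)=0.\end{gathered} \tag{9}$$

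If they are solvable and $\beta(a,b)\ne0$, then $x'=\hat x$ and $y'=\hat y$. Taking constant terms gives $\langle x,y\rangle\equiv-\Delta+\sum_jc_js_j\pmod p$. Both sides lie in $[-N,N]$, so $(x,y)\in\mathcal S$.

Conversely, if $(x,y)\in\mathcal S$, then (8) supplies a solution for all keys. Fix one and call it *real*. If $\beta(a,b)=0$, there is also a *simulated* solution, independent of $x,y$. It has $x'=-\Delta$, $y'=1$, and all other unknowns zero.

Given either solution, replace the inputs $\hat x,\hat y,a_1,a_2,b_1,b_2$ by their reduced representatives. Replace the unknowns by independent uniform representatives in $\mathcal P_3$. Each left side in (9) becomes a polynomial $E\in\mathfrak m\cap\mathcal P_6$. Independently for each equation, choose quotients $Q_1,\dots,Q_m\in\mathcal P_8$ uniformly subject to

$$E=\sum_i\Pi_iQ_i. \tag{10}$$

*3) The panel.* Let $\Omega=\prod_i\Omega_i$, where $\Omega_i$ is a union of nine cosets of $\langle\zeta_i\rangle$ in $\mathbb F_p^\times$. This grid has $9^mN'$ points and is preserved by each scaling $\sigma_i$. Record every polynomial above by its table of values on $\Omega$, written in binary and read modulo $p$. There are $O(m^2+m\log N)$ tables.

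We build a circuit on these bits. Its wires take values in $\mathbb F$, and its gates are arbitrary functions of two wires. It has three kinds of components.

- For each table and axis-parallel line, a test checks the degree bound of $\mathcal P_3$, or of $\mathcal P_8$ for a quotient.
- For each equation and grid point, a test checks (10) at that point.
- For each of $x,y,a,b$, an encoder places the bits of the corresponding input tables on $H^\mu$, padding with zeros. Here $H\subseteq\mathbb F$, $|H|=k$ and $\mu=m+O(1)$. It evaluates their interpolant on $\mathbb F^\mu$. Its output on the true tables defines $\operatorname{Enc}$.

Each test has $k^{O(1)}$ gates. An encoder needs $O(\mu kq^\mu)$ gates, since it can extend one coordinate at a time. The whole circuit thus has size $Nk^{O(1)}$.

Give each wire an expert with class set $\mathbb F$, restricted to $\{0,1\}$ for table bits and to the accepting value for test outputs. Give each gate an expert whose classes are its input-output triples. A gate class conflicts with a class of one of its wires when they disagree. Conflict-free labelings are then exactly the accepting evaluations of the circuit. The two random collections of polynomials define $\omega^{\rm real}$ and $\omega^{\rm sim}$.

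*4) Parts 1, 2 and 4.* Encodings of distinct bit strings agree in at most a $\mu k/q\le2^{-m^2}$ fraction of positions. This gives part 1, and shows that a proper labeling has the true input tables.

A table on a product grid that passes all line tests comes from a polynomial with the stated individual degrees. Both sides of (10) then lie in $\mathcal P_9$, so agreement on $\Omega$ makes them equal. Reducing modulo $\mathfrak m$ gives (9), which proves part 2.

For part 4, the left group consists of the experts for the table of $\hat x$, its encoder, the quotient tables and point tests for $\beta'(\hat x-x')=0$, and the line tests of these tables. Define the right group symmetrically, and put the rest in the middle. The input $\hat x$ appears in only this one equation, and likewise for $\hat y$. Since the simulated solution does not depend on $x,y$, part 4 follows.

*5) Part 3.* Call an expert an *$a$-expert* if it belongs to the tables or encoder of $a$, and define $b$-experts in the same way. Their labels are determined by the respective key, through identical functions. Let $\Phi$ contain the indicators that at most $N/k^2$ specified $a$-experts have specified labels. Then $|\Phi|\le(Nk^{O(1)})^{N/k^2}\le2^{N/k}$.

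Fix a set $J$ of at most $N/k^4$ experts. Each label is determined either by one of $x,y,a,b$ alone, or by table values at no more than $18k$ points. Let $W$ be the union of these points over $J$, and put $W'=W\cup\bigcup_i\sigma_iW$. Then $|W'|<N'$.

By dimension counting, some nonzero polynomial in $\mathcal P_1$ vanishes on $W'$. Multiplying it by its reduced inverse in $\mathbb K$ gives a polynomial $e\in\mathcal P_2$ with

$$e|_{W'}=0,\qquad 1-e=\sum_i\Pi_ie_i,\qquad e_i\in\mathcal P_2 .$$

First, consider two field elements whose difference has reduced representative $v$. Translation by $ev$ is a bijection between their representatives in $\mathcal P_3$, and it preserves all values on $W'$. Thus the joint law on $W'$ of the polynomials representing the unknowns does not depend on the solution.

Second, suppose that $E,E^*\in\mathfrak m\cap\mathcal P_6$ agree on $W$. Write $E-E^*=\sum_i\Pi_iE_i$ with $E_i\in\mathcal P_6$. Then

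$$E-E^*=\sum_i\Pi_i\big(eE_i+e_i(E-E^*)\big).$$

Each factor in parentheses lies in $\mathcal P_8$ and vanishes on $W$. Translation by this tuple is a bijection between the solutions of (10) for $E^*$ and those for $E$. Hence the law of the quotients on $W$ depends only on $E|_W$. In turn, $E|_W$ is determined by the inputs on $W$ and the unknowns on $W'$.

Fix $(x,y)\in\mathcal S$. We have shown that, for both solutions, the law of the labels in $J$ is the same function of the key tables on $W$ and of the labels of the $a$- and $b$-experts in $J$. For each key, this involves at most $|J|+2|W|\lceil\log p\rceil\le N/k^2$ experts. Their possible labels partition the key pairs into cells with indicators $\phi(a)\psi(b)$. For a function $g$ of the labels in $J$, the expectation $\mathbb Eg(\omega)$ is constant on each cell. This proves part 3. ∎
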